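# Exact Recovery of Eigenvector Alignment in HDLSS Spiked Covariance Models without a Score Density

Claude

*Autonomous unpublished manuscript*

## Abstract

In a spiked covariance model with fixed sample size $n$ and growing dimension, let $\Xi=\mathcal H^\top\mathcal B$ collect the inner products between the $q\ge2$ leading sample and population eigenvectors. Gurdogan and Shkolnik proved that, when the factor scores have a positive continuous density, the worst-model probability of recovering $\Xi$ is zero over some countable orbit of eigenframes. For independent factors with arbitrary laws, we show that this obstruction is present if and only if at least two factors are absolutely continuous. Otherwise, on every countable orbit, one estimator returns $\Xi$ without error in all large dimensions, with a probability that is positive for every $n>q$ and tends to one with $n$. The proof rests on a Darmois–Skitovich theorem in which independence is weakened to absolute continuity with respect to a product measure. On the full orthogonal orbit a sample-size threshold appears. If one principal score has dimension $d$ and the others have densities, its column of $\Xi$ is recoverable with probability one when $n(1-d)>q-1$, and with worst-model probability zero when $n(1-d)<q-1$.

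## 1. Introduction

Principal component analysis is often applied to many variables measured on few occasions. Spiked covariance models describe such data by a small number of dominant directions observed in noise (Johnstone 2001, Paul 2007). When those directions come from pervasive factors, adding variables averages out the noise but supplies no new factor realizations. The error caused by the short factor history therefore persists as the dimension grows.

Let $\mathcal H$ and $\mathcal B$ hold the $q$ leading sample and population eigenvectors. The alignment matrix
$$
\Xi=\mathcal H^\top\mathcal B
$$
describes this error direction by direction. In the high-dimensional, low-sample-size (HDLSS) regime, Gurdogan and Shkolnik (2026) show that $\Xi\Xi^\top$ can be estimated but that, for $q\ge2$, no estimator recovers $\Xi$ uniformly over an orbit of eigenframes. Their argument needs a fixed sample size, several spikes, and a positive continuous density for the scores. The last requirement looks like a convenience. We ask for which score laws the obstruction is actually present.

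The HDLSS behavior of sample eigenvectors was developed by Hall, Marron and Neeman (2005), Jung and Marron (2009), and Jung, Sen and Marron (2012). For one spike, Goldberg, Papanicolaou and Shkolnik (2022) estimate the alignment consistently. For several, Bernstein et al. (2026) isolate a rotation error and show, by comparing mutually absolutely continuous factor laws, that it has no consistent estimator. Wahl (2022) gives nonasymptotic lower bounds for Gaussian eigenspace estimation. These negative results compare models with common null sets. They do not say which score laws produce such models.

In independent component analysis, a mixing matrix is identified by the data law when at most one source is Gaussian (Darmois 1953, Skitovich 1953, Comon 1994). Here the spike strengths are distinct, so $\mathcal B$ is always identified, and the issue is whether finitely many observations determine it exactly. Exact finite-sample recovery is known for sparse sources (Spielman, Wang and Wright 2012) and finite alphabets (Behr and Munk 2017), where atoms do the work. A necessary and sufficient condition must also cover singular continuous laws. These have no atoms, and they may have full support and dimension one.

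Our main result, Theorem 2.3, gives such a condition. Let $v_n$ be the best worst-model probability of exact recovery over the least favorable countable orbit. For independent factors and every $n>q$,
$$
v_n=0\quad\Longleftrightarrow\quad\text{at least two factors are absolutely continuous.}\tag{1}
$$
In all other cases $v_n\to1$. Absolute continuity thus plays the part at fixed sample size that Gaussianity plays in identifiability. The main tool is Theorem 2.2, which shows that a linear map mixing the coordinates cannot carry a singular continuous part of one product measure into the measure class of another.

The full orbit behaves differently. Theorem 2.6 extends the dichotomy to it, for large $n$, when each law has a density, has an atom, or is Ahlfors regular. Theorem 2.7 finds a sharp threshold in $n$. For example, take two principal scores, one Gaussian and the other a standardized random decimal with independent digits uniform on $\{0,\dots,8\}$. Every countable orbit allows almost-sure recovery from three observations. On the full orbit, the worst-model probability is zero for $n\le21$ and one for $n\ge22$.

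Section 2 gives the model and the results. The appendix contains the proofs and auxiliary lemmas.

## 2. Model and Main Results

**2.1. The orbit-indexed model with independent scores.** We use the model of Gurdogan and Shkolnik (2026). Let $n>q\ge2$. For $p\ge q$, let $B_p\in\mathbb R^{p\times q}$ satisfy $B_p^\top B_p=pI_q$. Fix $W\in O(q)$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_q)$ with $\lambda_1>\dots>\lambda_q>0$. Given a random $X\in\mathbb R^{n\times q}$, put
$$
L=W\Lambda,\qquad M=XL,\qquad Y_{p,O}=B_pOM^\top+\mathcal E_p,\qquad O\in O(q),
$$
where $\mathcal E_p\in\mathbb R^{p\times n}$ consists of the first $p$ rows of an infinite noise array.

**Assumption 2.1.**

(a) The noise is centered and independent of $X$, and $\mathbb E(\mathcal E_p\mathcal E_p^\top)/n=\delta^2I_p$ for some $\delta>0$.

(b) The entries of $X$ are independent. Those in column $j$ have a common law $\mu_j$ with mean zero and variance one.

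(c) Almost surely, $\mathcal E_p^\top\mathcal E_p/p\to\delta^2I_n$ and $B_p^\top\mathcal E_p/p\to0$.

Condition (b) replaces the density assumption. We write $\mu=\mu_1\otimes\dots\otimes\mu_q$ for the law of a row of $X$. When $W=I_q$, the factors are the standardized principal scores.

**2.2. Eigenvector selection and recovery events.** Let $\nu$ be a fixed Borel map selecting $q$ ordered orthonormal leading eigenvectors. Set
$$
\Sigma_{p,O}=B_pO\Lambda^2O^\top B_p^\top+\delta^2I_p,\qquad
\mathcal B_{p,O}=\nu(\Sigma_{p,O}),\qquad
\mathcal H_{p,O}=\nu(Y_{p,O}Y_{p,O}^\top/n),
$$
and $\Xi_{p,O}=\mathcal H_{p,O}^\top\mathcal B_{p,O}$. Then $\mathcal B_{p,O}=p^{-1/2}B_pO\Delta_{p,O}$ for a diagonal sign matrix $\Delta_{p,O}$.

An estimator is a sequence $f=(f_p)$ of nonrandom Borel functions of $Y_{p,O}$. As in Gurdogan and Shkolnik (2026, Remark 2.4), it may depend on everything in the model except $O$. With $\|\cdot\|$ the operator norm, define
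$$
\mathcal A_{f,\epsilon}(O)=\Big\{\limsup_{p\uparrow\infty}\|\Xi_{p,O}-f_p(Y_{p,O})\|\le\epsilon\Big\}.
$$
Define $\mathcal A^\pm_{f,\epsilon}(O)$ in the same way from $\min_\Delta\|\Xi_{p,O}\Delta-f_p(Y_{p,O})\|$, where $\Delta$ ranges over diagonal sign matrices. We omit $\epsilon$ when it is zero. The two recovery values are
$$
v_n=\inf_{\mathbb G\subset O(q)\text{ countable}}\ \sup_f\ \inf_{O\in\mathbb G}\mathbb P(\mathcal A_f(O)),
\qquad
w_n=\sup_f\ \inf_{O\in O(q)}\mathbb P(\mathcal A^\pm_f(O)).
$$
Column signs are ignored on the full orbit because the sign convention of $\nu$ is discontinuous in $O$. In limits as $n\to\infty$, we hold $\mu,W,\Lambda$ fixed and impose Assumption 2.1 for each $n$.

**2.3. What mixing cannot preserve.** A *diagonal* of a $q\times q$ matrix $A$ is a permutation $\pi$ with $\prod_jA_{j\pi(j)}\ne0$. Row $j$ is *mixing* if two diagonals differ at $j$. For orthogonal $A$, Birkhoff's theorem applied to $(A_{jk}^2)$ shows that a row is mixing exactly when it has at least two nonzero entries.

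**Theorem 2.2 (Darmois–Skitovich theorem for measure classes).** *Let $\mu$ and $\mu'$ be arbitrary product probability measures on $\mathbb R^q$, and let $A$ be invertible. Suppose that a finite measure $\rho$ satisfies $\rho\ll\mu$, and that its image under $x\mapsto xA$ is absolutely continuous with respect to $\mu'$. Then, for every mixing row $j$, the $j$th marginal of $\rho$ has no singular continuous part.*

In particular, if $x$ is singular continuous and $y$ is independent of $x$, then the law of $(x+y,x-y)$ is singular to every product measure. The restriction to mixing rows is needed: for Gaussian $y$, the laws of $(x,y)$ and $(x,x+y)$ are equivalent. The proof is in Appendix A.1.

**2.4. Countable orbits and the main theorem.** Let $s_j$ be the mass of the singular continuous part of $\mu_j$.

**Theorem 2.3 (Main recovery dichotomy).** *Suppose Assumption 2.1 holds.*

*(a) If at least two of the $\mu_j$ are absolutely continuous, then for every $n>q$ there are finite sets $\mathbb G_\epsilon\subset O(q)$ with*
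$$
\lim_{\epsilon\downarrow0}\ \sup_f\ \min_{O\in\mathbb G_\epsilon}\mathbb P(\mathcal A^\pm_{f,\epsilon}(O))=0.
$$
*In particular, $v_n=w_n=0$.*

*(b) If at most one of the $\mu_j$ is absolutely continuous, then $v_n>0$ for every $n>q$, and $v_n\to1$.*

*(c) Let $W=I_q$ and let $\mathbb G$ be countable. One estimator equals $\Xi_{p,O}$ for all large $p$, up to the order and signs of the columns, with probability at least*
$$
1-\sum_{j<k}(1-s_j)^n(1-s_k)^n
$$
*under every $O\in\mathbb G$. If all but at most one of the $\mu_j$ are singular continuous, and the laws of $|M_{11}|,\dots,|M_{1q}|$ are pairwise mutually singular, then $v_n=1$ for every $n>q$.*

**Remark 2.4 (The density assumption).** The proof of (a) also applies to every $M$ with a Lebesgue density, with or without independence. Positivity and continuity can therefore be dropped from the qualitative conclusions of Gurdogan and Shkolnik (2026, Theorem 2.3 and Corollary 2.5). Under the hypothesis of (b), both conclusions fail.

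**Corollary 2.5 (Population eigenvectors).** *Define $v_n^{\mathcal B}$ as $v_n$, with target $\mathcal B_{p,O}$. If at least two of the $\mu_j$ are absolutely continuous, then $v_n^{\mathcal B}=0$ for all $n>q$. Otherwise it is positive for all $n>q$ and tends to one.*

*Proof.* Multiplying an estimator of $\mathcal B_{p,O}$ by $\mathcal H_{p,O}^\top$ gives $v_n^{\mathcal B}\le v_n$, as in Gurdogan and Shkolnik (2026, Corollary 2.6). On its success event, the estimator in the proof of Theorem 2.3(b) identifies $\Sigma_{p,O}$ for all large $p$. That proof therefore applies to $v_n^{\mathcal B}$ as well. ∎

**2.5. Recovery over the full orbit.** A law $\sigma$ on $\mathbb R$ has *dimension* $d$ if
$$
\lim_{r\downarrow0}\frac{\log\sigma([t-r,t+r])}{\log r}=d\qquad\text{for }\sigma\text{-almost every }t.
$$
Absolutely continuous laws have dimension one. The law is *Ahlfors regular* if it has compact support and, for some $d\in(0,1]$ and $C<\infty$,
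$$
C^{-1}r^d\le\sigma([t-r,t+r])\le Cr^d\qquad(t\in\operatorname{supp}\sigma,\ 0<r\le1).
$$
The Cantor law is an example. A regular law with $d=1$ is absolutely continuous.

**Theorem 2.6 (Exact recovery over the full orbit).** *Suppose Assumption 2.1 holds.*

*(a) Suppose each $\mu_j$ is absolutely continuous, has an atom, or is Ahlfors regular. If at most one is absolutely continuous, then $w_n\to1$. If in addition there are no atoms and $W=I_q$, then for all sufficiently large $n$ one estimator recovers $\Xi_{p,O}$ almost surely under every $O$, up to the order and signs of the columns.*

*(b) Suppose the $\mu_j$ have dimensions $d_j$ with $n|d_j-d_k|>1$ for all $j\ne k$. Then $w_n>0$. If $W=I_q$, then $w_n=1$.*

**Theorem 2.7 (Sharp sample-size threshold).** *Suppose Assumption 2.1 holds and $W=I_q$. Let $\mu_j$ have dimension $d$, and let the other $q-1$ laws be absolutely continuous. For $\mathbb R^q$-valued estimators, consider the event*
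$$
\lim_{p\uparrow\infty}\ \min_\pm\|\Xi_{p,O}e_j\pm f_p(Y_{p,O})\|=0.\tag{2}
$$

*(a) If $n(1-d)>q-1$, one estimator satisfies (2) almost surely under every $O\in O(q)$.*

*(b) If $n(1-d)<q-1$, then for every estimator (2) has probability zero under Haar-almost every $O$.*

**Corollary 2.8 (Countable orbits can miss the obstruction).** *Let $q=2$ and $W=I_2$. Let one law be absolutely continuous and the other singular continuous of dimension $d$. Then $v_n=1$ for every $n>2$, while $w_n=0$ if $n(1-d)<1$ and $w_n=1$ if $n(1-d)>1$.*

*Proof.* The laws of $|M_{11}|$ and $|M_{12}|$ are mutually singular. Apply Theorems 2.3(c), 2.7(b) and 2.6(b). ∎

**2.6. What the positive results require.** The estimators use exact knowledge of the score laws, and we give no rate in $p$. By Theorem 2.3(a), an arbitrarily small Gaussian perturbation of two factors restores the obstruction. The classification is complete for countable orbits only. On the full orbit we do not classify all singular continuous laws, and we do not decide the case $n(1-d)=q-1$.

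**2.7. Proof idea.** As $p$ grows, the data reveal $MO^\top$, and recovering $\Xi$ amounts to recovering $M$ up to column signs. This is possible when a set of positive score probability meets each orbit only finitely often. Two absolutely continuous factors leave a circle of indistinguishable rotations, so no such set exists.

Suppose instead that a mixing map carries typical score rows to typical score rows. Computing the mass of a small box in both coordinate systems shows that all typical points of a mixed coordinate have proportional local mass functions. On the line, this forces the coordinate to be atomic or absolutely continuous. A single singular continuous score therefore excludes any prescribed countable family of maps that mix it. Excluding a continuum of maps requires a quantitative estimate, which is where dimension enters.

**2.8. Conclusion.** For independent factors, a fixed sample size and multiple spikes do not by themselves prevent recovery of the alignment. The countable-orbit obstruction occurs exactly when two factors have densities. The full orbit has a second obstruction, invisible on countable orbits, which in the setting of Theorem 2.7 disappears at a sample size set by the dimension of the score law.

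## A. Proofs and auxiliary lemmas

**A.1. Proof of Theorem 2.2.** We use the differentiation theorem (Mattila 1995, Chapter 2). If $\sigma,\tau$ are Radon measures on $\mathbb R^q$, then for $\sigma$-almost every $x$ the ratio $\tau(B(x,r))/\sigma(B(x,r))$ is defined and converges as $r\downarrow0$. Its limit is the finite density at $x$ of the $\sigma$-absolutely continuous part of $\tau$. On the line, the balls may be replaced by arbitrary nondegenerate closed intervals containing $x$. This follows from Lebesgue's theorem applied to $d\sigma/d(\sigma+\tau)$ composed with the quantile function of $\sigma+\tau$.

Results of the following kind are due to Mattila (1979). We prove the version we need.

**Lemma A.1 (One-sided densities).** *Let $\sigma$ be a finite measure on $\mathbb R$, and let $h>0$ be right-continuous on $(0,\infty)$. Let $K$ be a Lebesgue-null Borel set containing no atom of $\sigma$. If $\sigma([t,t+r])/h(r)$ has a limit in $(0,\infty)$ as $r\downarrow0$ for every $t\in K$, then $\sigma(K)=0$.*

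*Proof.* Suppose $\sigma(K)>0$. After shrinking $K$, we may assume that it is compact and that
$$
C^{-1}h(r)\le\sigma([t,t+r])\le Ch(r)\qquad(t\in K,\ r\le r_0).
$$
By the differentiation theorem, some $t\in K$ satisfies
$$
\frac{\sigma([t,t+r])}{r}\to\infty,\qquad
\frac{\sigma([t,t+r]\setminus K)}{\sigma([t,t+r])}\to0.\tag{3}
$$
Thus $h(r)/r\to\infty$. By nearly minimizing $h(\ell)/\ell$ over short intervals $(0,r_1]$, we find arbitrarily small $r$ such that $h(\ell)/\ell\ge h(r)/(2r)$ for all $\ell\le r$.

For such an $r$, the set $(t,t+r)\setminus K$ is a disjoint union of intervals $(t_i,t_i+\ell_i)$ with $t_i\in K$ and $\sum_i\ell_i=r$. No $t_i$ is an atom, so
$$
\sigma([t,t+r]\setminus K)\ge\sum_i\sigma([t_i,t_i+\ell_i/2])
\ge\frac1C\sum_ih(\ell_i/2)\ge\frac{h(r)}{4C}\ge\frac{\sigma([t,t+r])}{4C^2}.
$$
This contradicts (3). ∎

*Proof of Theorem 2.2.* Write $u=xA$.

**Coordinate ratios.** Suppose $A_{jk}\ne0$. Fix every coordinate of $x$ except $x_j$, and differentiate with respect to $\mu_j$ the pullback of $\mu'_k$ under the affine map $x_j\mapsto u_k$. By Fubini's theorem, for $\mu$-almost every $x$,
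$$
\phi_{jk}(x)=\lim_{r\downarrow0}\frac{\mu'_k(u_k+A_{jk}rI)}{\mu_j(x_j+rI)}\in[0,\infty)\tag{4}
$$
exists and is the same for $I=[-1,1]$, $[0,1]$ and $[-1,0]$. The ratios are right-continuous in $r$, so the sets involved are Borel.

**Positivity along diagonals.** Put $\tilde\mu(S)=\mu'(SA)$. Since $\rho\ll\mu$ and $\rho\ll\tilde\mu$,
$$
\lim_{r\downarrow0}\frac{\tilde\mu(B(x,r))}{\mu(B(x,r))}>0\qquad\text{for }\rho\text{-almost every }x.\tag{5}
$$
Let $\pi$ be a diagonal. For a large constant $b>1$, the set $B(x,r)A$ lies in the box whose $\pi(l)$th side is $u_{\pi(l)}+A_{l\pi(l)}[-br,br]$. Both measures are products, so (4) gives, with $c=b\sqrt q$,
$$
\tilde\mu(B(x,r))\le\Big(\prod_l\phi_{l\pi(l)}(x)+o(1)\Big)\,\mu(B(x,cr)).\tag{6}
$$
Differentiating Lebesgue measure with respect to $\mu$ gives $\liminf_r r^{-q}\mu(B(x,r))>0$ for $\mu$-almost every $x$. At such a point,
$$
\liminf_{r\downarrow0}\frac{\mu(B(x,cr))}{\mu(B(x,r))}\le c^q,
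$$
since otherwise iteration would give $\mu(B(x,c^{-i}))=o(c^{-iq})$. Together with (5) and (6), this shows that every $\phi_{l\pi(l)}$ is positive $\rho$-almost everywhere.

**A common mass function.** Let $\pi,\pi'$ be diagonals that differ at $j$. Put $k=\pi(j)$, $l=(\pi')^{-1}(k)\ne j$ and $\beta=A_{jk}/A_{lk}$. Apply (4) for $(j,k)$ and for $(l,k)$ with the same interval $u_k+A_{jk}[0,r]$ in the numerator. For $\rho$-almost every $x$,
$$
\frac{\mu_j(x_j+[0,r])}{\mu_l(x_l+\beta[0,r])}\longrightarrow\frac{\phi_{lk}(x)}{\phi_{jk}(x)}\in(0,\infty).\tag{7}
$$
Suppose the $j$th marginal of $\rho$ has a singular continuous part. Then $\rho(x_j\in N)>0$ for a Lebesgue-null Borel set $N$ containing no atom of $\mu_j$. The set on which $x_j\in N$ and (7) holds has positive $\mu$-measure. By Fubini's theorem, we can fix the other coordinates so that its section has positive $\mu_j$-measure. This contradicts Lemma A.1 with $h(r)=\mu_l(x_l+\beta[0,r])$. ∎

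**A.2. Reduction to the score matrix.** Define the observable $q\times n$ matrix
$$
T_p=\sqrt p\,(Y_{p,O}^+\mathcal H_{p,O})^\top,
$$
where $^+$ denotes the Moore–Penrose inverse.

**Lemma A.2 (Alignment and scores).** *Fix a noise path satisfying the limits in Assumption 2.1(c), and let $M=m$ and $O$ be arbitrary. Then $T_p$ is bounded and $\Xi_{p,O}=T_pm\Delta_{p,O}+o(1)$. Every matrix $a$ with columns in the column space of $m$ satisfies*
$$
\liminf_{p\uparrow\infty}\|T_pa\|\ge\frac{\|a\|}{(\|m\|^2+\delta^2)^{1/2}}.
$$

*Proof.* Write $Y=Y_{p,O}$. We have $Y^\top Y/p\to mm^\top+\delta^2I_n$. For large $p$, the singular value decomposition gives $T_p=D_p^{-1/2}V_p^\top$ and $\mathcal H_{p,O}=p^{-1/2}YT_p^\top$, where $D_p$ and $V_p$ hold $q$ leading eigenvalues and eigenvectors of $Y^\top Y/p$. Hence $T_p$ is bounded and
$$
\Xi_{p,O}=T_p\big(m+\mathcal E_p^\top B_pO/p\big)\Delta_{p,O}.
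$$
The projector onto the first $\operatorname{rank}(m)$ columns of $V_p$ converges to the projector onto the column space of $m$. Thus $\|V_p^\top a\|\to\|a\|$, while $\|D_p\|\to\|m\|^2+\delta^2$. ∎

The next lemma uses the enumeration device of Cover (1973) and Dembo and Peres (1994).

**Lemma A.3 (Decoding).** *Let $F\subset\mathbb R^{n\times q}$ be Borel.*

*(a) If $\Gamma\subset O(q)$ is a countable group, there are estimators $\hat O_p$ with the following property. Under every $O\in\Gamma$, almost surely on $\{M\in F\}$, we eventually have $\hat O_p=OU$ for some $U\in\Gamma$ with $MU\in F$.*

*(b) There are estimators $\hat M_p$ with the following property. Under every $O\in O(q)$, almost surely on $\{M\in F\}$, the sequence $\hat M_p$ is bounded and all its limit points lie in $F\cap MO(q)$.*

*Proof.* Let $\zeta_p=\|B_p^\top\mathcal E_p/p\|+\|\mathcal E_p^\top\mathcal E_p/p-\delta^2I_n\|$. Choose increasing $p_k$ with $\mathbb P(\sup_{p\ge p_k}\zeta_p>k^{-2})\le2^{-k}$, and put $r_p=1/k$ for $p_k\le p<p_{k+1}$. The Borel–Cantelli lemma gives $\zeta_p=o(r_p)$ almost surely. Therefore
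$$
Z_p:=Y^\top B_p/p=MO^\top+o(r_p),\qquad
G_p:=Y^\top Y/p-\delta^2I_n=MM^\top+o(r_p).
$$
Take compact sets $F_1\subset F_2\subset\dots\subset F$ with $\mathbb P(M\in F\setminus\bigcup_kF_k)=0$. In both constructions below, the estimator takes a default value if no index qualifies.

For (a), enumerate the pairs $(k,\gamma)\in\mathbb N\times\Gamma$. Let $\hat O_p$ be the $\gamma$ in the first pair with $\operatorname{dist}(Z_p\gamma,F_k)\le r_p$. When $M\in\bigcup_kF_k$, there is a first pair with $MO^\top\gamma\in F_k$. It eventually qualifies. The finitely many earlier pairs eventually do not, because the sets $F_k$ are closed.

For (b), take the least $k$ with $\min_{m\in F_k}\|mm^\top-G_p\|\le r_p$, and let $\hat M_p$ be the lexicographically first minimizer. The same argument shows that $k$ is eventually constant. Every limit point $m\in F_k$ satisfies $mm^\top=MM^\top$, so $m\in MO(q)$. ∎

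From now on, $\Gamma$ is either a countable subgroup of $O(q)$ or $O(q)$ itself. Call a Borel set $F$ *rigid* if $m,mU\in F$ and $U\in\Gamma$ force $U$ to be diagonal. In the two cases, use respectively
$$
f_p=\mathcal H_{p,O}^\top\,\nu(\Sigma_{p,\hat O_p})
\qquad\text{and}\qquad
f_p=T_p\hat M_p.\tag{8}
$$
If $F$ is rigid, Lemmas A.2 and A.3 show that $\mathcal A_f(O)$, respectively $\mathcal A_f^\pm(O)$, holds almost surely on $\{M\in F\}$ for every $O\in\Gamma$. If $U$ is only forced to be a signed permutation, the same holds up to the order and signs of the columns.

Call a Borel set *thin* if its elements have rank $q$ and it meets each orbit $m\Gamma$ in a finite set.

**Lemma A.4 (Finite ambiguity suffices).** *Suppose a thin set has positive probability at sample size $n_0$. Then for every $n\ge n_0$ there is a rigid set of positive probability, and these probabilities can be made to tend to one.*

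*Proof.* We may take the thin set $F$ to be compact. Consider the points $m\in F$ having no other point of $F\cap m\Gamma$ within distance $1/i$. They form a Borel set, because its complement in $F$ is the projection of a $\sigma$-compact set. These sets increase to $F$. For some $i$, the $i$th set contains a compact $F_0$ of diameter at most $1/i$ and probability $c>0$. By full rank, $m,mU\in F_0$ with $U\in\Gamma$ implies $U=I_q$. Requiring the first $n_0$ rows to lie in $F_0$ proves the first claim.

For $n\ge kn_0$, let $m^{(1)},\dots,m^{(k)}$ be the first $k$ blocks of $n_0$ rows. Put
$$
\mathcal U(m)=\{U\in\Gamma:m^{(b)}U\in F_0\text{ for some }b\le k\},\qquad
D(m)=\|m^\top m/n-\Lambda^2\|.
$$
The set $\mathcal U(m)$ has at most $k$ elements. Let $F_{n,k}$ consist of those $m$ for which $I_q\in\mathcal U(m)$ and $D(m)<D(mU)$ for every nondiagonal $U\in\mathcal U(m)$. It is Borel for the same reason as above. It is rigid, because a nondiagonal $U\in\Gamma$ with $m,mU\in F_{n,k}$ would give $D(m)<D(mU)<D(m)$.

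By the strong law, almost surely $D(MU)\to\|U^\top\Lambda^2U-\Lambda^2\|$ for all $U$. The limit vanishes exactly for diagonal $U$. Hence $\mathbb P(M\in F_{n,k})\to1-(1-c)^k$, and $k$ is arbitrary. ∎

In the coordinates of $X$, the map $m\mapsto mU$ is right multiplication by $A=LUL^{-1}$. We describe sets of score matrices in these coordinates when convenient. We may also relabel the factors, by permuting the columns of $X$ together with the rows of $W$.

**Lemma A.5 (Matrices with one diagonal).** *Only finitely many matrices $A=LUL^{-1}$ with $U\in O(q)$ have exactly one diagonal. If $W=I_q$, the corresponding $U$ are signed permutations.*

*Proof.* Permute the columns so that the diagonal is the main one. The directed graph of the remaining nonzero entries has no cycle, since a cycle would give a second diagonal. Thus $A=P_1SP_2$ with permutation matrices $P_1,P_2$ and lower triangular $S$.

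We have $ALL^\top A^\top=LL^\top$. Let $C_1$ and $C_2$ be the lower Cholesky factors of $P_1^\top LL^\top P_1$ and $P_2LL^\top P_2^\top$. Then $C_1^{-1}SC_2$ is triangular and orthogonal, so it is a diagonal sign matrix. This leaves at most $2^q(q!)^2$ choices. If $W=I_q$, the orthogonal matrix $U$ has the zero pattern of $A$, and the second claim follows. ∎

**A.3. Proof of Theorem 2.3.**

**Two absolutely continuous factors.** We adapt the common-data argument of Gurdogan and Shkolnik (2026). Suppose $\mu_1$ and $\mu_2$ are absolutely continuous. Let $\mathbb T\subset SO(q)$ be the circle group fixing $L^{-1}e_3,\dots,L^{-1}e_q$. For $U\in\mathbb T$, the map $x\mapsto xLUL^{-1}$ fixes $x_3,\dots,x_q$ and acts on $(x_1,x_2)$ by an affine map of determinant one. It therefore preserves
$$
\omega_0=\mathrm{Leb}^2\otimes\mu_3\otimes\dots\otimes\mu_q.
$$
Let $\omega$ be the image of $\omega_0^{\otimes n}$ under right multiplication by $L$. This is a $\mathbb T$-invariant Radon measure, and $M$ has a density $g$ with respect to it. For $\omega$-almost every $z$, the matrix $z$ does not annihilate the plane of rotation, so the points $zU$, $U\in\mathbb T$, are distinct. Only these properties of $\omega$ are used below.

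Let $\mathbb G\subset\mathbb T$ be cyclic of order $J$, and put $\alpha(t)=\mathbb P(g(M)>t\text{ or }\|M\|>t)$. Let $S(O)$ be the set of score and noise pairs for which $\mathcal A^\pm_{f,\epsilon}(O)$ occurs. With $\mathbb Q$ the noise law, invariance gives
$$
\mathbb P(\mathcal A^\pm_{f,\epsilon}(O))\le\alpha(t)+t\iint_{\|z\|\le t}\mathbf 1_{S(O)}(zO,e)\,d\omega(z)\,d\mathbb Q(e).\tag{9}
$$
Under $O$, the pair $(zO,e)$ produces the data $B_pz^\top+e_p$, which do not depend on $O$. If the indicators for $O$ and $O'$ both equal one, Lemma A.2 gives
$$
\min_\Delta\|zO-zO'\Delta\|\le2\epsilon(t^2+\delta^2)^{1/2}.\tag{10}
$$
Let $\kappa_\epsilon(z)$ be the maximum over $O\in\mathbb G$ of the number of $O'\in\mathbb G$ satisfying (10). It does not depend on $f$, and it bounds the sum of the indicators in (9). For $\omega$-almost every $z$, it decreases to at most $2^q$ as $\epsilon\downarrow0$. Averaging (9) over $\mathbb G$ and using dominated convergence,
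$$
\limsup_{\epsilon\downarrow0}\ \sup_f\ \min_{O\in\mathbb G}\mathbb P(\mathcal A^\pm_{f,\epsilon}(O))
\le\alpha(t)+\frac{2^q\,t\,\omega(\|z\|\le t)}{J}.
$$
The right side can be made arbitrarily small by choosing first $t$ and then $J$. Letting $J$ grow slowly enough as $\epsilon\downarrow0$ gives the sets $\mathbb G_\epsilon$. Their union is countable, so $v_n=w_n=0$. This proves (a).

**A set of typical rows.** Fix a countable group $\Gamma\subset O(q)$. Let $\mathbb D$ be the countable set of all atoms of the $\mu_j$. Let $N$ be a Lebesgue-null Borel set, disjoint from $\mathbb D$, that carries all their singular continuous parts. There is a Borel set $R$ with $\mu(R)=1$ such that, for every $A\in L\Gamma L^{-1}$ and $x\in R$:

- **(R1)** if $xA\in R$ and $x_j\in N$, then row $j$ of $A$ is not mixing;
- **(R2)** if $x_j\notin\mathbb D$ and $A_{jk}\ne0$, then $(xA)_k\notin\mathbb D$.

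By countability, it suffices to treat one $A$. Property (R2) fails on a null set, by conditioning on the coordinates other than $x_j$. For (R1), take the Lebesgue decomposition of $\mu$ with respect to $S\mapsto\mu(SA)$. It gives a Borel set $S_0$ with $\mu(S_0A)=0$ such that $\rho=\mu|_{S_0^c}$ satisfies the hypotheses of Theorem 2.2 with $\mu'=\mu$. Thus $S_0^c\cap\{x_j\in N\}$ is $\mu$-null for each mixing $j$. Remove these sets and $S_0A$. If $x$ and $xA$ both remain, then $x\notin S_0$, and (R1) follows.

**At most one absolutely continuous factor.** Divide the factors into three classes. Let $J_s$ contain those with $s_j>0$, and let $J_d$ contain the purely atomic ones. Label the others $1,\dots,t$. Each of these has a nonzero absolutely continuous part, and we may assume that $\mu_2,\dots,\mu_t$ also have atoms.

Let $F$ be the set of rank-$q$ matrices $\xi$ with all rows in $R$ such that:

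1. for $i,j\le t$, we have $\xi_{ij}\in\mathbb D$ if and only if $j>i$;
2. the columns in $J_s$ have all their entries in $N$;
3. the columns in $J_d$ equal prescribed vectors of atoms, chosen so that the block $(\xi_{ij})_{i,j\in J_d}$ is invertible.

The choice in 3 is possible because each purely atomic $\mu_j$ has at least two atoms and the determinant is affine in each entry. Conditions 1–3 define a product event of positive probability. On this event, the entries $X_{jj}$ with $j\notin J_d$ are independent and atomless. The leading $q\times q$ minor is a nonzero polynomial in them, because the coefficient of their product is the determinant of the prescribed block. Hence $\mathbb P(X\in F)>0$.

Suppose $\xi,\xi A\in F$ with $A\in L\Gamma L^{-1}$, and let $\pi$ be a diagonal of $A$. For $k\in J_d$, we have $\xi Ae_k=\xi e_k$, so $Ae_k=e_k$ and $\pi(k)=k$.

Now let $2\le k\le t$. Applying (R2) to row $k-1$ of $\xi$ gives $A_{jk}=0$ for $j<k$ and for $j\in J_s$. Descending from $k=t$, we obtain $\pi(k)=k$ for $2\le k\le t$.

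By (R1), all diagonals agree on $J_s$. They thus agree at all but at most one index, so they coincide. By Lemma A.5, $F$ is thin.

Lemma A.4 and (8) now show that the recovery value over $\Gamma$ is positive for every $n>q$ and tends to one. To pass to $v_n$, take a minimizing sequence of countable orbits for each $n$, and let $\Gamma$ be the countable group that they all generate. Enlarging an orbit cannot increase its value, so this $\Gamma$ attains $v_n$ for every $n$. This proves (b).

**Singular continuous factors.** Let $W=I_q$ and let $\Gamma$ be generated by $\mathbb G$. Let $F$ consist of the matrices with rows in $R$ in which all but at most one column contain an entry of $N$. A union bound over pairs of columns gives the probability in (c). If $\xi,\xi A\in F$ with $A=LUL^{-1}$ and $U\in\Gamma$, then (R1) shows that $A$ has one diagonal. By Lemma A.5, $U$ is a signed permutation, and (8) applies.

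Under the last hypothesis of (c), $F$ has probability one. Require also that the numbers $\lambda_j|\xi_{1j}|$ lie in pairwise disjoint carriers of their laws. This forces $U$ to be diagonal, so the resulting set is rigid and $v_n=1$. ∎

**A.4. Proof of Theorem 2.6.** The first lemma is the standard covering argument used in embedding theorems (Sauer, Yorke and Casdagli 1991).

**Lemma A.6 (Covering).** *Let $V\subset\mathbb R^q$ be covered by $O(r^{-\beta})$ balls of radius $r$ as $r\downarrow0$. Let $S\subset\mathbb R^q$ be bounded and Borel, and let $K\subset\mathbb R$. Suppose that, uniformly in $v\in V$,*
$$
\mu\{x\in S:\operatorname{dist}(xv,K)\le r\}=O(r^\kappa),\qquad n\kappa>\beta.
$$
*Then, almost surely on the event that all rows of $X$ lie in $S$, no $v\in V$ satisfies $Xv\in K^n$.*

*Proof.* Take an $r$-net of $V$ with $O(r^{-\beta})$ points. If $Xv\in K^n$, some net point $v'$ has every entry of $Xv'$ within $O(r)$ of $K$. By independence of the rows, this has probability $O(r^{n\kappa-\beta})$. Let $r\downarrow0$. ∎

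Suppose $\mu_j$ has dimension $d_j$. Egorov's theorem gives increasing compact sets $K_{j,a}$ on which the defining limit is uniform and whose union $K_j$ has full measure. For a regular law, take all these sets equal to its support. For every $\eta>0$, the set $K_{j,a}$ is covered by $O(r^{-d_j-\eta})$ intervals of length $r$, and its intersection with any such interval has mass $O(r^{d_j-\eta})$.

Let $d_i>d_k$, and let $V$ be as in Lemma A.6. We claim that
$$
n(d_i-d_k)>\beta\ \Longrightarrow\ \text{almost surely, no }v\in V\text{ with }v_i\ne0\text{ has }Xv\in K_k^n.\tag{11}
$$
Indeed, restrict to $|v_i|\ge1/a$, and take $K=K_{k,a}$ and $S=\{x:\|x\|\le a,\ x_i\in K_{i,a}\}$. Conditioning on the coordinates other than $x_i$ verifies the estimate of the lemma with $\kappa=d_i-d_k-2\eta$. Take $\eta$ small and let $a\to\infty$.

Equal dimensions require a different estimate. It is an elementary instance of the growth of dimension under convolution; compare Dyatlov and Zahl (2016) and Rossi and Shmerkin (2020).

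**Lemma A.7 (Sums leave regular sets).** *Let $\sigma,\sigma',\sigma''$ be Ahlfors regular of the same dimension $d\in(0,1)$, with supports $K,K',K''$. There are $c,C>0$ such that, for all $a,b\ne0$, $t\in\mathbb R$ and $r>0$,*
$$
(\sigma\otimes\sigma')\{(x,y):\operatorname{dist}(ax+by+t,K'')\le r\}\le C\Big(\frac{r}{\min(|a|,|b|)}\Big)^c.
$$

*Proof.* Give $K\times K'$ the metric $\max(|a||x-x'|,|b||y-y'|)$. The function $\psi(x,y)=\operatorname{dist}(ax+by+t,K'')$ is 2-Lipschitz.

**A hole at every scale.** We claim that for some $\eta\in(0,1)$, independent of $a,b,t$, every closed ball of radius $\ell\le\min(|a|,|b|)$ contains a point with $\psi>\eta\ell$.

Otherwise, take a sequence of counterexamples with $\eta\to0$ and centers $(x_0,y_0)$. Along a subsequence, the sets
$$
[-1,1]\cap\frac{a(K-x_0)}{\ell},\qquad
[-1,1]\cap\frac{b(K'-y_0)}{\ell},\qquad
[-3,3]\cap\frac{K''-ax_0-by_0-t}{\ell}
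$$
converge in the Hausdorff metric to compact sets $E,E',E''$ with $E+E'\subset E''$.

The normalized restrictions of $\sigma$ and $\sigma'$ have weak subsequential limits on $E$ and $E'$ that give mass $O(r^d)$ to intervals of length $r$. Writing $\mathsf H^d$ for Hausdorff measure, we conclude that $\mathsf H^d(E)>0$ and that $E'$ is infinite.

By regularity, an interval of length $s\ge r$ contains $O((s/r)^d)$ points of any $r$-separated subset of $K''$. This bound passes to $E''$. Thus $\mathsf H^d(E'')<\infty$ and, since $d<1$, the set $E''$ contains no arithmetic progression of some finite length $J$.

Take distinct $y_i\to y$ in $E'$ with $h_i=y_i-y\ne0$, and put $E_0=E+y$. Both $E_0$ and $E_0+h_i$ lie in $E''$. Therefore
$$
\mathsf H^d\big((E_0+h_i)\setminus E_0\big)\le\mathsf H^d\{z\in E'':0<\operatorname{dist}(z,E_0)\le|h_i|\}\longrightarrow0.
$$
On the other hand, every point of $E_0$ enters $(E_0+h_i)\setminus E_0$ after at most $J$ steps of size $h_i$. Translation invariance gives $\mathsf H^d(E_0)\le J\,\mathsf H^d((E_0+h_i)\setminus E_0)$. This is a contradiction, and the claim follows.

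**Iteration.** Let $P(r)=(\sigma\otimes\sigma')(\psi\le r)$ and $\ell\le\min(|a|,|b|)$. Choose a maximal family of points $z_i\in\{\psi\le\eta\ell/2\}$ at mutual distances greater than $4\ell$. The balls $B(z_i,4\ell)$ cover this set. Choose $z_i'\in B(z_i,\ell)$ with $\psi(z_i')>\eta\ell$.

The balls $B(z_i',\eta\ell/4)$ are disjoint and lie in $\{\eta\ell/2<\psi\le3\ell\}$. By regularity, each has at least a fixed fraction $c'>0$ of the mass of $B(z_i,4\ell)$. Hence $P(3\ell)\ge(1+c')P(\eta\ell/2)$. Iterating proves the lemma. ∎

*Proof of Theorem 2.6(a).* Take $\Gamma=O(q)$. The columns of all matrices $A=LUL^{-1}$ lie in a fixed ball $V$, for which $\beta=q$. Let $J_a$ index the laws with atoms. Each other law has a dimension, and at most one of those dimensions equals one.

Let $k\notin J_a$ have $d_k<1$. For $n$ sufficiently large, almost surely every $v\in V$ with $Xv\in K_k^n$ has two properties:

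- $v_i=0$ whenever $i\notin J_a$ and $d_i>d_k$;
- $v_i\ne0$ for at most one $i\notin J_a$ with $d_i=d_k$.

The first is (11). For the second, restrict to vectors with two such entries of modulus at least $1/a$, condition on the other coordinates, and apply Lemmas A.7 and A.6. The exponent $c$ does not depend on $a$, so $nc>q$ suffices for all $a$.

Let $F_*$ be a Borel set of full probability on which these statements hold and each such column $k$ lies in $K_k^n$. Let $F\subset F_*$ impose rank $q$ and the following pattern. For each $k\in J_a$, reserve a separate block of $q$ rows, and require the differences of those rows to span the hyperplane $\{x_k=0\}$. This has positive probability because $\mu_k$ has an atom and the other laws are nondegenerate. Another $q$ rows supply full rank with positive probability. Thus $\mathbb P(X\in F)>0$ for large $n$.

Suppose $\xi,\xi A\in F$. For $k\in J_a$, the vector $\xi Ae_k$ is constant on the reserved block, so $Ae_k$ is a multiple of $e_k$. The submatrix of $A$ on the remaining indices is block triangular when these are grouped by dimension. Each of its diagonal blocks has at most one nonzero entry per column. Hence $A$ has exactly one diagonal, and $F$ is thin. Lemma A.4 and (8) give $w_n\to1$.

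If there are no atoms, $F$ has probability one. If also $W=I_q$, then $U$ is a signed permutation by Lemma A.5, and (8) gives the last assertion. ∎

*Proof of Theorem 2.6(b).* Relabel so that $d_1<\dots<d_q$. Then $n(d_i-d_k)>i-k$ for $i>k$. Write $LL^\top=CC^\top$ with $C$ upper triangular, so that $LO(q)L^{-1}=CO(q)C^{-1}$. Let $E_i=\operatorname{span}(e_1,\dots,e_i)$.

Suppose $A=CQC^{-1}$, with $Q\in O(q)$, is not upper triangular. Let $k$ be the first index with $Ae_k\notin E_k$, and let $i>k$ be the position of the last nonzero entry of $Ae_k$. Then $Qe_l=\pm e_l$ for $l<k$, and $Qe_k$ is a unit vector in $E_i\cap E_{k-1}^\perp$. Consequently $Ae_k$ lies in a fixed finite union of affine images of a sphere of dimension $i-k$.

Apply (11) with $\beta=i-k$. Almost surely, $XAe_k\notin K_k^n$ for every such $A$. Let $F$ be a Borel set of full probability on which this holds and column $k$ lies in $K_k^n$ for every $k$. Then $\xi,\xi A\in F$ forces $A$ to be triangular. The rank-$q$ part of $F$ is thin and has positive probability, so $w_n>0$. If $W=I_q$ before relabeling, then $U$ is triangular after a simultaneous permutation of its rows and columns, and hence diagonal. In that case $F$ is rigid and $w_n=1$. ∎

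**A.5. Proof of Theorem 2.7.** The threshold is an analogue, for orthogonal orbits, of the Marstrand–Mattila slicing theorem (Mattila 1995, Chapter 10) and of the dimension thresholds in analog compression (Wu and Verdú 2010). Part (b) uses the $L^2$ method familiar from projection theorems. The order of the $\lambda_j$ plays no role, so we write the proof for $j=1$.

**Above the threshold.** The columns $Ae_1=\Lambda Ue_1/\lambda_1$ lie on an ellipsoid, for which $\beta=q-1$. By (11), almost surely $XAe_1\in K_1^n$ implies $Ue_1=\pm e_1$. Apply Lemma A.3(b) to a Borel set of full probability on which this holds and $Xe_1\in K_1^n$. Every limit point of $\hat M_pe_1$ is then $\pm Me_1$. By Lemma A.2, $f_p=T_p\hat M_pe_1$ satisfies (2).

**A null-set estimate.** Now let $n(1-d)<q-1$. Then $d>0$, so the laws are atomless and $M$ has rank $q$ almost surely. We claim that every Borel set $F$ with the property
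$$
m,\,mU\in F,\ U\in O(q)\quad\Longrightarrow\quad Ue_1=\pm e_1\tag{12}
$$
satisfies $\mathbb P(M\in F)=0$.

Suppose not. Choose $s\in(0,d)$ with $n(1-s)<q-1$. By Egorov's theorem, the law of $M_{11}$ has a restriction $\sigma$ such that $\sigma(I)\le C|I|^s$ for all intervals $I$ and such that $F$ has positive measure under
$$
\omega=\sigma^{\otimes n}\otimes\mathrm{Leb}^{n(q-1)}.
$$
We may take $F$ to be compact and contained in an open Frobenius ball $S$ of radius $b$ about zero.

Put $\tau(U)=\max_{l\ge2}|U_{l1}|$ and fix $\eta>0$. By (12) and compactness, there is an open set $\Omega$ with $F\subset\Omega\subset S$ such that $m,mU\in\Omega$ implies $\tau(U)<\eta$. Let $\sigma_r$ be the density of the convolution of $\sigma$ with the uniform law on $[-r,r]$. It satisfies the same interval bound as $\sigma$. With $dU$ denoting Haar probability measure, define
$$
g_r(m)=\mathbf 1_\Omega(m)\prod_{i=1}^n\sigma_r(m_{i1}),\qquad
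\bar g_r(m)=\int g_r(mU)\,dU.
$$
Weak convergence gives $\omega(F)\le\liminf_{r\downarrow0}\int g_r$. The function $\bar g_r$ vanishes outside $S$ and has the same integral as $g_r$. By the Cauchy–Schwarz inequality and invariance of Lebesgue measure,
$$
\Big(\int g_r\Big)^2\le|S|\int\bar g_r^{\,2}
=|S|\int_{\tau(U)<\eta}\int g_r(m)\,g_r(mU)\,dm\,dU.
$$
To bound the inner integral, treat the rows separately and integrate first in a coordinate $l\ge2$ with $|U_{l1}|=\tau(U)$. This gives
$$
\int_{[-b,b]^q}\sigma_r(x_1)\,\sigma_r(xUe_1)\,dx\le C'\tau(U)^{s-1}.
$$
Therefore
$$
\omega(F)^2\le C''\int_{\tau(U)<\eta}\tau(U)^{-n(1-s)}\,dU,
$$
with $C''$ independent of $\eta$. The vector $Ue_1$ is uniform on a sphere of dimension $q-1>n(1-s)$, and $\tau(U)$ is comparable to its distance from $\{\pm e_1\}$. The right side thus tends to zero with $\eta$, a contradiction.

**Averaging over the orbit.** Write each rank-$q$ matrix as $m=z(m)Q(m)$, where $z(m)$ is a Borel function of $mm^\top$ and $Q(m)\in O(q)$ is Borel. Fix an estimator, a matrix $V\in O(q)$, and a noise path $e$ satisfying the limits in Assumption 2.1(c). Let $F_{V,e}$ be the Borel set of rank-$q$ matrices $m$ for which (2) holds at $(m,e)$ under $O=VQ(m)$.

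The corresponding data are $B_pVz(m)^\top+e_p$, which are the same for $m$ and $mU$. If both matrices lie in $F_{V,e}$, Lemma A.2 gives $mUe_1=\pm me_1$, and hence $Ue_1=\pm e_1$. So $F_{V,e}$ satisfies (12) and has probability zero.

For fixed $m$, the map $V\mapsto VQ(m)$ preserves Haar measure. By Fubini's theorem,
$$
\int\mathbb P\big((2)\text{ holds under }O\big)\,dO
=\iint\mathbb P(M\in F_{V,e})\,dV\,d\mathbb Q(e)=0.
$$
This proves (b). ∎
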